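\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Exact conditions for epistemic confidence:\\ priors, heavy tails and relevant subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pawitan, Lee and Lee (2021) stated that confidence based on the full likelihood has no relevant subsets, even if its implied prior is improper or depends on the data. We show that this is false under their conditions, and replace it by a necessary and sufficient condition, with an exact formula for the largest conditional bias under a data-free prior. We then exclude relevant subsets under a growth condition that allows any parameter space, discrete data and unbounded regions. This condition is sharp. For example, $n$ observations from a $d$-variate Student location model with $\nu$ degrees of freedom admit relevant subsets exactly when $0<(n-1)\nu<d$. Finally, under monotone likelihood ratio, the one-sided limits from a proper confidence distribution have no relevant subsets, even when that distribution is not a posterior.
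\end{abstract}

\section{Introduction}

Suppose that we observe $Y=y$ from a model $p_\theta(y)$ and report an interval $\CI(y)$ with confidence $\gamma$. It is hard to attach $\gamma$ to the observed interval if $y$ lies in a set $R$ for which
$$
P_\theta(\theta\in\CI(Y)\mid Y\in R)\le\gamma-\epsilon\quad\mbox{for all }\theta,
$$
or for which this probability is always at least $\gamma+\epsilon$. Such a set is called relevant (Fisher, 1958; Buehler, 1959). Pawitan, Lee and Lee (2021), abbreviated PLL, argued that in a betting market a relevant subset yields a Dutch Book, and called confidence \emph{epistemic} when it is protected from one. Which confidence statements have this protection?

Posteriors from proper priors have it (Wallace, 1959; Robinson, 1979a). Conversely, protection from various kinds of bets forces a procedure to be Bayesian in some extended sense (Pierce, 1973; Heath and Sudderth, 1978; M\"uller and Norets, 2016), and Robinson (1975) constructed Neyman intervals with strongly biased relevant subsets. Improper priors lie in between. Bondar (1977) and Hooper (1984) showed that amenability protects invariant procedures from bets whose \emph{unconditional} gain is bounded away from zero; see Druilhet and Saint Loubert Bi\'e (2026) for recent work on such inconsistencies. That does not exclude relevant subsets, because $P_\theta(R)$ can be arbitrarily small. Robinson (1979b) obtained positive results for a real location or scale parameter.

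The broadest statement we know is Theorem 1 of PLL. It says that, for a scalar parameter and under mild conditions, bounded intervals from the full confidence density $c_f(\theta;y)\propto c_0(\theta;y)L(\theta;y)$ have no relevant subsets. The prior $c_0$ may be improper and may depend on $y$. PLL left open the case of unbounded regions, which arises with nuisance parameters. (We refer throughout to the arXiv version, and make no claim about the conditions in the 2023 journal version.)

That theorem has to be corrected before it can be extended. It fails for a data-dependent prior in one of PLL's own examples, and it fails for the flat prior in heavy-tailed location families. Our aim is to find the conditions under which its conclusion does hold.

In outline, Theorem~\ref{t:exact} gives a necessary and sufficient condition for the absence of relevant subsets. Theorem~\ref{t:growth} gives a checkable condition that covers all regions in any dimension, and Theorem~\ref{t:tail} shows that it is sharp. Theorem~\ref{t:suff} settles the case of a scalar sufficient statistic, and shows that under monotone likelihood ratio one-sided limits are protected even when the prior depends on the data. Section 3 has examples. The longer proofs are in the Appendix.

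\section{Main theory}

\subsection{Relevant subsets}

Densities are taken with respect to $\sigma$-finite measures $dy$ and $d\theta$. A \emph{region} is any measurable subset of $\Theta\times\mathcal Y$, described by its sections $\CI(y)\subseteq\Theta$. It is reported with a confidence $\gamma(y)$, and has \emph{level} $\gamma$ if $\gamma(y)=\gamma$ for all $y$. A set $R\subseteq\mathcal Y$ is \emph{non-null} if $\int P_\theta(R)\,d\theta>0$.

A non-null $R$ is a positively biased \emph{relevant subset} if, for some $\epsilon>0$,
\begin{equation}\label{e:rel}
E_\theta\{1(\theta\in\CI(Y))-\gamma(Y)\mid R\}\ge\epsilon\quad\mbox{whenever }P_\theta(R)>0.
\end{equation}
It is negatively biased if the left side is always at most $-\epsilon$. Taking the complement of the region exchanges the two cases.

\subsection{Confidence distribution}

Let $c_0(\theta;y)$ be positive, and suppose that $c_0(\theta;y)p_\theta(y)$ can be normalized to a density $c_f(\theta;y)$ in $\theta$. Write
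$$
C_y(B)=\int_Bc_f(\theta;y)\,d\theta,\qquad\gamma(y)=C_y(\CI(y)).
$$
We say that $c_f$ \emph{has no relevant subsets} if no region has one.

PLL obtain $c_0$ from a scalar statistic $T$, by dividing $\partial P_\theta(T\ge t)/\partial\theta$ by the likelihood of $T$. They assume that $T$ is continuous with quantiles strictly increasing in $\theta$ (R1), that $c_0$ is positive and locally integrable (R2), that $\log c_0$ is uniformly continuous in $y$ (R3), and that the interval has locally bounded endpoints (R4). Their proof uses a lemma saying that every countable partition of a relevant subset contains a relevant cell. The argument for that lemma finds a suitable cell for each $\theta$, but the cell may change with $\theta$. Examples 3 and 4 show that this gap cannot be filled.

Call the prior \emph{data-free} if $c_f(\theta;y)=\pi(\theta)p_\theta(y)/m(y)$ for some positive functions $\pi$ and $m$, and \emph{data-dependent} otherwise. For a data-free prior and a non-null $R$, put
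\begin{align*}
\mu_R(B)&=\int_BP_\theta(R)\pi(\theta)\,d\theta=\int_RC_y(B)m(y)\,dy,\\
\Lambda_R(B,B')&=\int_RC_y(B)C_y(B')m(y)\,dy,\\
h(R)&=\inf_B\frac{\Lambda_R(B,B^c)}{\mu_R(B)}.
\end{align*}
Infima over $B$ are always restricted to $0<\mu_R(B)<\infty$. Thus $h(R)$ is the conductance of the Markov chain of Eaton (1992), formed from the model conditioned on $R$.

\begin{lemma}\label{l:cut}
For a data-free prior, the margin $\epsilon$ of a relevant subset $R$ is at most $h(R)$.
\end{lemma}

\noindent\textbf{Proof.} Integrate (\ref{e:rel}), or its negative version, over $B$ with respect to $\mu_R$. Since $\mu_R(B)<\infty$, Fubini's theorem gives
$$
\epsilon\mu_R(B)\le\int_R|C_y(B\cap\CI)-C_y(B)C_y(\CI)|\,m(y)\,dy.
$$
The difference equals $C_y(B\cap\CI)C_y(B^c)-C_y(B^c\cap\CI)C_y(B)$, and both terms lie in $[0,C_y(B)C_y(B^c)]$. $\Box$\vspace{.1in}

The converse needs some regularity.
\begin{itemize}
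\item[\textbf{S1.}] $\Theta$ and $\mathcal Y$ are open subsets of Euclidean spaces, with Lebesgue measure, and $p_\theta(y)$ and $c_f(\theta;y)$ are positive and jointly continuous.
\end{itemize}

\begin{theorem}\label{t:exact}
Under S1, $c_f$ has no relevant subsets if and only if the prior is data-free and $h(R)=0$ for every non-null $R$. Otherwise both signs of bias occur at every level $\gamma\in(0,1)$. Moreover:
\begin{itemize}
\item[(a)] If the prior is data-dependent and $\Theta$ is an interval, then for every sufficiently small $\gamma$ some level-$\gamma$ interval satisfying R4 has a negatively biased relevant subset.
\item[(b)] If the prior is data-free and $R$ is non-null, then
\begin{equation}\label{e:formula}
\max_{\CI}\ \inf_\theta P_\theta(\theta\in\CI\mid R)
=\inf_B\frac{\int_R\min\{C_y(B),\gamma\}\,m(y)\,dy}{\mu_R(B)},
\end{equation}
where the maximum is over regions of level $\gamma$. This value lies between $\gamma+\min(\gamma,1-\gamma)h(R)$ and $\gamma+h(R)$.
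\end{itemize}
\end{theorem}

The criterion involves every subset of the sample space, so we need a way to check it. We compare the growth of the prior with the tail of the expected confidence. Call a nondecreasing $\ell:[1,\infty)\to[1,\infty)$ \emph{slow} if
$$
\log\ell(r)=o(\sqrt{\log r})\quad\mbox{as }r\to\infty.
$$
Powers of $1+\log r$ are slow. Suppose that there are a measurable $\rho:\Theta\to[0,\infty)$, an exponent $\alpha>0$ and a slow $\ell$ such that, for all $r\ge1$,
\begin{itemize}
\item[\textbf{S2.}] $\int_{\{\rho\le r\}}\pi(\theta)\,d\theta\le r^\alpha\ell(r)$;
\item[\textbf{S3.}] $E_\theta\,C_Y\{\theta':\rho(\theta')>\rho(\theta)+r\}\le r^{-\alpha}\ell(r)$ for all $\theta$.
\end{itemize}

\begin{theorem}\label{t:growth}
Let the parameter and sample spaces be arbitrary. If the prior is data-free and satisfies S2 and S3, then $c_f$ has no relevant subsets.
\end{theorem}

No invariance or continuity is assumed here. The regions may be unbounded and their confidence may vary with the data.

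We next consider a sufficient statistic $T$, so that the conditional distribution of $Y$ given $T$ is free of $\theta$. If $T$ follows a location model, no tail condition is needed.

\begin{lemma}\label{l:loc}
Let $\Theta=\R^d$ and let $T$ be sufficient with density $f(t-\theta)$. Then $c_f=f(t-\theta)$ has no relevant subsets.
\end{lemma}

For a general scalar $T$ we assume the following.
\begin{itemize}
\item[\textbf{S4.}] $\Theta$ is an open interval and $T$ is sufficient, with values in an open interval $I$. The function $F_\theta(t)=P_\theta(T\le t)$ is continuously differentiable on $\Theta\times I$, with $\partial_tF>0>\partial_\theta F$. For each $t$, $c_f=-\partial_\theta F_\theta(t)$ integrates to one over $\Theta$.
\end{itemize}

\begin{theorem}\label{t:suff}
Assume S4.
\begin{itemize}
\item[(a)] $c_f$ has no relevant subsets if and only if there are increasing $C^1$ diffeomorphisms $z:I\to\R$ and $\psi:\Theta\to\R$ such that the law of $z(T)-\psi(\theta)$ is free of $\theta$.
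\item[(b)] If $T$ has monotone likelihood ratio, then for every $\gamma\in(0,1)$ the one-sided interval $\{\theta:F_\theta(T)\le\gamma\}$ and its complement have no relevant subsets.
\end{itemize}
\end{theorem}

PLL allowed data-dependent priors in order to escape the restriction to location families found by Lindley (1958). Part (a) says that this cannot be done for the confidence distribution as a whole. Part (b) does it for each of its quantiles. These limits also have exact coverage, so their confidence is epistemic in the sense of PLL. The properness in S4 is needed: for a normal mean restricted to be nonnegative, the usual upper limit has relevant subsets (Cousins, 2011).

\subsection{Ancillary statistics}

Let $Y=(T,A)$ with $T,\theta\in\R^d$. Suppose that the law of $(T-\theta,A)$ is free of $\theta$, and that $T-\theta$ has density $f(\cdot|a)$ given $A=a$. The flat prior gives $c_f=f(t-\theta|a)$.

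\begin{corollary}\label{c:anc}
In each conditional model given $A=a$, $c_f$ has no relevant subsets. It has none in the full sample space either, provided that $P_\theta(|T-\theta|>r)\le r^{-d}\ell(r)$ for $r\ge1$ and some slow $\ell$.
\end{corollary}

\noindent\textbf{Proof.} The first claim is Lemma~\ref{l:loc}. A draw $\theta'$ from $C_Y$ has the form $T-U'$, where $U'$ has the law of $T-\theta$. Hence $P_\theta(|\theta'-\theta|>r)\le2P_\theta(|T-\theta|>r/2)$. Apply Theorem~\ref{t:growth} with $\rho(\theta)=|\theta|$, $\alpha=d$ and a constant multiple of $\ell$. $\Box$\vspace{.1in}

The first claim does not imply the second, since a subset can link the value of $A$ to the position of $T$. For iid samples we can say at which tail weight this becomes harmful. Write $\langle x\rangle=1+|x|$, and let $\asymp$ and $\lesssim$ denote equality and inequality up to positive constant factors.

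\begin{theorem}\label{t:tail}
Let $Y_1,\ldots,Y_n$, $n\ge2$, be iid with density $f(y-\theta)$ on $\R^d$. Use the flat prior, and let $\nu>0$.
\begin{itemize}
\item[(a)] If $f(x)\le\langle x\rangle^{-d-\nu}\ell(\langle x\rangle)$ with $\ell$ slow and $(n-1)\nu\ge d$, then $c_f$ has no relevant subsets.
\item[(b)] Let $f$ be continuous with $f(x)\asymp\langle x\rangle^{-d-\nu}\exp(b\sqrt{\log\langle x\rangle})$, $b\ge0$. If $(n-1)\nu<d$, or if $(n-1)\nu=d$ and $b>0$, then relevant subsets of both signs occur at every level.
\item[(c)] In (b), let $d=1$ and $(n-1)\nu<1$. There is a $\gamma>0$ such that, for every $\eta>0$, some level-$\gamma$ interval satisfying R4 and some non-null $R$ have $P_\theta(\theta\in\CI\mid R)\le\eta$ for all $\theta$.
\end{itemize}
\end{theorem}

\noindent\emph{Remark:} Take $n=2$ and $\nu=d$ in (b). The proof of Corollary~\ref{c:anc}, with $T=Y_1$, gives the inequalities S2 and S3 with $\alpha=d$ and $\ell(r)$ a constant multiple of $\exp(b\sqrt{\log r})$. So Theorem~\ref{t:growth} and Corollary~\ref{c:anc} become false if this $\ell$ is allowed for even one $b>0$, however small.

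\section{Examples}

\subsection{Simple models}

\noindent\textbf{Example 1.} Let $Y_i$ be independent Poisson counts with means $\theta_i$, $i=1,\ldots,k$, and take $\pi(\theta)=\prod_i\theta_i^{-1/2}$. For a draw $\theta'$ from $C_Y$, the variables $2\theta_i'$ are $\chi^2_{2Y_i+1}$ given $Y$. Unconditionally they are therefore independent noncentral $\chi^2_1(2\theta_i)$ variables. With $\rho(\theta)=(2\sum_i\theta_i)^{1/2}$, the left side of S3 is at most $P(\chi^2_k>r^2)$, and that of S2 is proportional to $r^k$. So $c_f$ has no relevant subsets. This includes marginal intervals for $\theta_1-\theta_2$ or $\theta_1/\theta_2$, which are unbounded as subsets of $\Theta$. $\Box$\vspace{.1in}

\noindent\textbf{Example 2.} Let $Y=X\theta+Z$, where $X$ has full column rank $d$ and $Z$ has a known density with $E|Z|^d<\infty$. Take $T$ to be the least-squares estimate and $A$ the residual vector. By Markov's inequality and Corollary~\ref{c:anc}, the flat-prior confidence for any function of $\theta$ has no relevant subsets. $\Box$

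\subsection{Location family}

\noindent\textbf{Example 3.} The $d$-variate Student density with $\nu$ degrees of freedom satisfies $f(x)\asymp\langle x\rangle^{-d-\nu}$. By Lemma~\ref{l:loc} and Theorem~\ref{t:tail}, a sample of size $n$ admits relevant subsets if and only if
$$
0<(n-1)\nu<d.
$$
For Cauchy errors this reads $2\le n\le d$. In the plane, one observation is safe, two are not, and three or more are safe again. On the line every Cauchy sample is safe.

Now take $d=1$, $n=2$ and $\nu=1/2$. The statistic $T=Y_1$ has implied prior $c_0=1$, and R1--R3 hold. Theorem~\ref{t:tail}(c) therefore contradicts Theorem 1 of PLL. $\Box$

\subsection{Exponential family model}

\noindent\textbf{Example 4.} Take one observation $y\ne0$ from $N(\theta,\theta)$, $\theta>0$, as in Example 6 of PLL. The statistic $T=|Y|$ is sufficient, with
$$
F_\theta(t)=\Phi\{(t-\theta)/\sqrt\theta\}-\Phi\{(-t-\theta)/\sqrt\theta\}.
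$$
Differentiation gives $-\partial_\theta F/\partial_tF=(t/\theta+\tanh t)/2$, so the implied prior is
$$
c_0(\theta;y)=1/\theta+k(y),\qquad k(y)=(\tanh y)/y.
$$
Conditions R1, R2, S1 and S4 hold. So does R3, uniformly in $\theta$, because $|\partial_y\log c_0|\le|k'/k|$ is bounded. The prior is data-dependent, and Theorem~\ref{t:exact}(a) again contradicts Theorem 1 of PLL, now with a sufficient statistic.

On the other hand, this is an exponential family in $T^2$, so it has monotone likelihood ratio. By Theorem~\ref{t:suff}(b), its one-sided limits have no relevant subsets at any level. $\Box$\vspace{.1in}

\noindent\textbf{Example 5.} Theorem~\ref{t:suff}(b) does not extend to two-sided intervals. Let $Y=(T,V)$, where $T$ has density proportional to $e^{\theta t}$ on $(0,1)$, $\theta\in\R$, and $V$ is an independent uniform variable. Then S4 and monotone likelihood ratio hold. Appendix A5 shows that, for every level $\gamma$ and all sufficiently small $\lambda>0$, the set
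$$
R=\{V<[T(1-T)]^\lambda\}
$$
is a positively biased relevant subset for the equal-tailed interval. $\Box$

\section{Discussion}

Using the full likelihood does not by itself make confidence epistemic. To protect all regions in a regular model, the prior must be free of the data, and conditioning on a subset must never give Eaton's chain positive conductance. The second requirement concerns the behaviour of the model at infinity, which R1--R4 do not control.

Boundedness of the region plays no part in this criterion. PLL traced the failure of their theory for the $t$-interval to the unbounded range of the variance. Examples 1 and 2 show that unbounded nuisance parameters can be harmless. What distinguishes the normal model with prior $1/\sigma$ is that the relevant subsets of Buehler and Feddersen (1963) and Brown (1967) have $h(R)>0$, by Lemma~\ref{l:cut}.

When $c_f$ has relevant subsets, a particular interval may still have none, as in Example 4. We have not characterized the monotone likelihood ratio families in which a given two-sided interval is protected.

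\section*{References}

\begin{description}
\item \textsc{Bondar J.V.} (1977). A conditional confidence principle. \emph{Ann. Statist.}, \textbf{5}, 881--891.
\item \textsc{Brown L.} (1967). The conditional level of Student's $t$ test. \emph{Ann. Math. Statist.}, \textbf{38}, 1068--1071.
\item \textsc{Buehler R.J.} (1959). Some validity criteria for statistical inferences. \emph{Ann. Math. Statist.}, \textbf{30}, 845--863.
\item \textsc{Buehler R.J. and Feddersen A.P.} (1963). Note on a conditional property of Student's $t$. \emph{Ann. Math. Statist.}, \textbf{34}, 1098--1100.
\item \textsc{Cousins R.D.} (2011). Negatively biased relevant subsets induced by the most-powerful one-sided upper confidence limits for a bounded physical parameter. arXiv:1109.2023.
\item \textsc{Druilhet P. and Saint Loubert Bi\'e E.} (2026). Inconsistency between frequentist and Bayesian inference, approximation of improper priors and permissible priors. arXiv:2610.26422.
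\item \textsc{Eaton M.L.} (1992). A statistical diptych: admissible inferences -- recurrence of symmetric Markov chains. \emph{Ann. Statist.}, \textbf{20}, 1147--1179.
\item \textsc{Fisher R.A.} (1958). The nature of probability. \emph{Centennial Review}, \textbf{2}, 261--274.
\item \textsc{Heath D. and Sudderth W.} (1978). On finitely additive priors, coherence, and extended admissibility. \emph{Ann. Statist.}, \textbf{6}, 333--345.
\item \textsc{Hooper P.M.} (1984). A conditional property of invariant confidence and prediction regions. \emph{Ann. Statist.}, \textbf{12}, 745--750.
\item \textsc{Kellerer H.G.} (1961). Funktionen auf Produktr\"aumen mit vorgegebenen Marginal-Funktionen. \emph{Math. Ann.}, \textbf{144}, 323--344.
\item \textsc{Korman J. and McCann R.J.} (2013). Insights into capacity-constrained optimal transport. \emph{Proc. Natl. Acad. Sci.}, \textbf{110}, 10064--10067.
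\item \textsc{Lindley D.V.} (1958). Fiducial distributions and Bayes' theorem. \emph{J. Roy. Statist. Soc. B}, \textbf{20}, 102--107.
\item \textsc{M\"uller U.K. and Norets A.} (2016). Credibility of confidence sets in nonstandard econometric problems. \emph{Econometrica}, \textbf{84}, 2183--2213.
\item \textsc{Pawitan Y., Lee H. and Lee Y.} (2021). Epistemic confidence, the Dutch Book and relevant subsets. arXiv:2104.14712.
\item \textsc{Pierce D.A.} (1973). On some difficulties in a frequency theory of inference. \emph{Ann. Statist.}, \textbf{1}, 241--250.
\item \textsc{Robinson G.K.} (1975). Some counterexamples to the theory of confidence intervals. \emph{Biometrika}, \textbf{62}, 155--161.
\item \textsc{Robinson G.K.} (1979a). Conditional properties of statistical procedures. \emph{Ann. Statist.}, \textbf{7}, 742--755.
\item \textsc{Robinson G.K.} (1979b). Conditional properties of statistical procedures for location and scale parameters. \emph{Ann. Statist.}, \textbf{7}, 756--771.
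\item \textsc{Rochet J.-C.} (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{J. Math. Econom.}, \textbf{16}, 191--200.
\item \textsc{Rosenblatt J.M.} (1974). Invariant measures and growth conditions. \emph{Trans. Amer. Math. Soc.}, \textbf{193}, 33--53.
\item \textsc{Wallace D.L.} (1959). Conditional confidence level properties. \emph{Ann. Math. Statist.}, \textbf{30}, 864--876.
\end{description}

\section*{Appendix}

\subsection*{A1. Proof of Theorem \ref{t:exact}}

Sufficiency follows from Lemma~\ref{l:cut}. For the converse it is enough to obtain one sign of bias at every level, since complements give the other. We construct regions only for $y\in R$. Elsewhere we use the equal-tailed level-$\gamma$ interval for the first coordinate $\theta_1$. When $\Theta$ is an interval, its endpoints are continuous in $y$ by Scheff\'e's theorem.\vspace{.1in}

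\noindent\textbf{Data-dependent priors.} Write $p_i(\theta)=p_\theta(y_i)$ and $c_i(\theta)=c_f(\theta;y_i)$. Choose $y_1,y_2$ so that $c_1/p_1$ and $c_2/p_2$ are not proportional. Then $p_2c_1$ and $p_1c_2$ are linearly independent, so some continuous $g$ of compact support in $\Theta$ has $\int gp_2c_1=1$ and $\int gp_1c_2=-1$. Put
$$
\psi_1=\chi\,(1+\delta gp_2),\qquad\psi_2=\chi\,(1-\delta gp_1),\qquad Z_i=\int\psi_ic_i\,d\theta.
$$
Here $\delta>0$ is small enough that both brackets are positive, and $\chi:\Theta\to[0,1]$ is continuous with compact support. As $\chi\uparrow1$, $Z_i\to1+\delta$. So we can fix $\chi$ and $\kappa<1$ with $\kappa Z_i>1$ for $i=1,2$. Note that
\begin{equation}\label{e:balance}
p_1\psi_1+p_2\psi_2\le p_1+p_2.
\end{equation}

Let $K\subset\Theta$ be a compact neighbourhood of the support of $\chi$. Let $R=U_1\cup U_2$, where $U_i$ are disjoint open cubes of equal side centred at $y_i$. As the side shrinks, $p_\theta(y)/p_i(\theta)$ and $c_f(\theta;y)/c_i(\theta)$ tend to one uniformly on $K\times U_i$. Let $v(y)$ be the first coordinate of $y$, rescaled to run over $(0,1)$ in each cube.

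We shall find sets $S(y)\subseteq K$ with $C_y(S(y))\ge\gamma$ such that, for each $\theta$, the fraction of $U_i$ on which $\theta\in S(y)$ is at most
\begin{equation}\label{e:fraction}
\gamma\{\kappa\psi_i(\theta)+(1-\kappa)/2\}.
\end{equation}
Let $\CI(y)=S(y)\cap\{\theta_1<t(y)\}$, with $t(y)$ the least value giving confidence $\gamma$. The conditional coverage given $R$ is zero off $K$. By (\ref{e:balance}) and (\ref{e:fraction}), on $K$ it is at most $\gamma\{(1+\kappa)/2+o(1)\}$ as the side shrinks. So $R$ is negatively biased and relevant when the cubes are small.

For an arbitrary level $\gamma$, choose $\delta$ so small that also $\gamma\psi_i\le1$. For $y\in U_i$ put
$$
S(y)=\{\theta:\mathrm{frac}(M\theta_1+v(y))<\gamma\kappa\psi_i(\theta)\},
$$
where frac is the fractional part. The fraction in question is exactly $\gamma\kappa\psi_i(\theta)$. By Riemann sums, $C_y(S(y))\to\gamma\kappa Z_i>\gamma$ uniformly on $U_i$ as $M\to\infty$ and the side shrinks.

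For (a), keep $\psi_i$ fixed. For $y\in U_i$, let $\xi$ be the $v(y)$-quantile of the density $\psi_ic_i/Z_i$, and put
$$
S(y)=\big(\xi,\ \xi+\gamma\kappa Z_i/c_i(\xi)\big).
$$
As $\gamma$ and the side tend to zero, $S(y)\subseteq K$ and $C_y(S(y))/\gamma\to\kappa Z_i>1$, uniformly. The event $\theta\in S(y)$ confines $\xi$ to an interval ending at $\theta$ of length $\gamma\kappa Z_i\{1+o(1)\}/c_i(\theta)$. By uniform continuity its fraction is at most $\gamma\{\kappa\psi_i(\theta)+o(1)\}$, uniformly on $K$. This gives (\ref{e:fraction}). The resulting $\CI(y)$ is an interval and satisfies R4.\vspace{.1in}

\noindent\textbf{Data-free priors.} Formula (\ref{e:formula}) is a max-flow min-cut identity of the kind studied by Kellerer (1961). We prove it by separation, and remove randomization by the extreme-point argument of Korman and McCann (2013).

Let $\lambda$ be the right side of (\ref{e:formula}). Integrating the conditional coverage over $B$ with respect to $\mu_R$ gives $\int_RC_y(B\cap\CI)m(y)\,dy$. Since $C_y(B\cap\CI)\le\min\{C_y(B),\gamma\}$, the left side is at most $\lambda$.

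Give $\Theta\times R$ the measure $\pi(\theta)p_\theta(y)\,d\theta\,dy$. Let $\mathcal K$ be the weak$^*$ compact convex set of $\phi\in L^\infty$ with $0\le\phi\le1$ and $\int\phi\,dC_y=\gamma$ for almost every $y$. The map $\phi\mapsto\bar\phi$, where $\bar\phi(\theta)=E_\theta\{\phi(\theta,Y)\mid R\}$, is weak$^*$ continuous into $L^\infty(\mu_R)$.

Suppose that no $\phi\in\mathcal K$ has $\bar\phi\ge\lambda$ almost everywhere. Separating the image of $\mathcal K$ from the closed convex set $\{u:u\ge\lambda\}$ gives $w\in L^1(\mu_R)$, necessarily nonnegative, with
$$
\int w\bar\phi\,d\mu_R<\lambda\int w\,d\mu_R\quad\mbox{for all }\phi\in\mathcal K.
$$
Let $k(y)$ be the least $(1-\gamma)$-quantile of $w$ under $C_y$. Take $\phi=1$ where $w>k(y)$ and $\phi=0$ where $w<k(y)$. On $\{w=k(y)\}$ use a constant that makes $\int\phi\,dC_y=\gamma$. Then $\int_{\{w>t\}}\phi\,dC_y=\min\{C_y(w>t),\gamma\}$ for every $t$. Hence
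$$
\int w\bar\phi\,d\mu_R=\int_0^\infty\!\!\int_R\min\{C_y(w>t),\gamma\}m(y)\,dy\,dt
\ge\lambda\int_0^\infty\mu_R(w>t)\,dt,
$$
a contradiction. So $\mathcal K'=\{\phi\in\mathcal K:\bar\phi\ge\lambda\}$ is nonempty, and by the Krein--Milman theorem it has an extreme point $\phi$.

Suppose that $\phi$ is not an indicator. Then, for some $\delta>0$, we have $\delta\le\phi\le1-\delta$ and $\pi p\ge\delta$ on a bounded set $E$ of positive measure. By continuity of translation in $L^1$, there are small nonzero $a,b$ and a set $E_0$ of positive measure whose translates by $(0,0)$, $(a,0)$, $(0,b)$ and $(a,b)$ all lie in $E$. Shrink $E_0$ to make them disjoint. Let $\sigma$ equal $1,-1,-1,1$ on these four sets and zero elsewhere. Its integrals in $\theta$ and in $y$ both vanish. Thus $\phi\pm\delta^2\sigma/(\pi p)\in\mathcal K'$, contradicting extremality.

So $\phi$ defines a region. On the null set of $y$ where its confidence is not $\gamma$, use the equal-tailed region. Then add to every $\CI(y)$ the null set of $\theta$ where $\bar\phi<\lambda$. The result attains (\ref{e:formula}). Finally, the bounds in (b) follow from
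$$
\min(\gamma,1-\gamma)\,x(1-x)\le\min(x,\gamma)-\gamma x\le x(1-x),\qquad0\le x\le1.
$$
In particular, $h(R)>0$ gives a positive bias at every level. $\Box$

\subsection*{A2. Proof of Theorem \ref{t:growth}}

Expansion forces exponential growth; this idea is familiar from the theory of invariant measures on groups (Rosenblatt, 1974). Here the chain can make long jumps, and we control them by applying the idea at two scales in turn.

By Lemma~\ref{l:cut} it is enough to rule out $h=h(R)>0$. In that case $\mu_R(\Theta)=\infty$, since otherwise $B=\Theta$ would give $h=0$. Let $B_r=\{\rho\le r\}$ and $W(r)=\mu_R(B_r)$. Then $W(r)\uparrow\infty$, and $W(r)\le r^\alpha\ell(r)$ by S2. For $r,t\ge1$, split $B_r^c$ into $B_{r+t}\setminus B_r$ and $B_{r+t}^c$ to get
\begin{align}
hW(r)&\le\mu_R(B_{r+t}\setminus B_r)+\int_{B_r}E_\theta C_Y(B_{r+t}^c)\,\pi(\theta)\,d\theta\notag\\
&\le W(r+t)-W(r)+(r/t)^\alpha\ell(r)\ell(t).\label{e:recursion}
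\end{align}

First take $r=e^{k^2}$ and $r+t=e^{(k+1)^2}$. Then $t\ge e^{2k}r$, so the last term is at most $\exp\{-2\alpha k+o(k)\}$, which tends to zero. Hence
$$
W(e^{(k+1)^2})\ge(1+h/2)W(e^{k^2})
$$
for large $k$. By monotonicity, $W(r)\ge\exp(c\sqrt{\log r})$ for some $c>0$ and all large $r$. As $\ell$ is slow, $\ell(r)^2=o(W(r))$.

Now fix $\delta\in(0,1)$ and take $t=\delta r$ in (\ref{e:recursion}). The last term is at most $\delta^{-\alpha}\ell(r)^2=o(W(r))$. Thus $W((1+\delta)r)\ge(1+h/2)W(r)$ for large $r$, and
$$
\alpha\ge\liminf_{r\to\infty}\frac{\log W(r)}{\log r}\ge\frac{\log(1+h/2)}{\log(1+\delta)}.
$$
This is false for small $\delta$. $\Box$

\subsection*{A3. Proofs of Lemma \ref{l:loc} and Theorem \ref{t:suff}}

Throughout, $R$ is non-null and $s(t)=P(R\mid T=t)$.\vspace{.1in}

\noindent\textbf{Proof of Lemma \ref{l:loc}.} Let $Z$ have density $f$. For $\delta>0$ put $w_0(x)=e^{-\delta|x|}$, $a=Ee^{-\delta|Z|}$, and
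$$
w=\sum_{k\ge0}(1+\delta)^{-k}\,w_0*f^{*k}.
$$
Then $w$ is positive, bounded and integrable. Also $w(t-z)\ge e^{-\delta|z|}w(t)$ and $aw\le w*f\le(1+\delta)w$. Using $|x|=x+2(-x)^+$, we get
$$
E|w(t-Z)-w(t)|\le\{\delta+2(1-a)\}w(t).
$$

Suppose that $R$ is relevant, and let
$$
g(\theta,t)=E[1_R(Y)\{1(\theta\in\CI(Y))-\gamma(Y)\}\mid T=t].
$$
Then $|g|\le s$ and $\int g(\theta,t)f(t-\theta)\,d\theta=0$. Multiply (\ref{e:rel}), or its negative version, by $w(\theta)P_\theta(R)$ and integrate. This gives
\begin{align*}
\epsilon a\int sw\le\epsilon\int s\,(w*f)
&\le\left|\iint g(\theta,t)\{w(\theta)-w(t)\}f(t-\theta)\,d\theta\,dt\right|\\
&\le\{\delta+2(1-a)\}\int sw.
\end{align*}
Since $0<\int sw<\infty$, and $a\to1$ as $\delta\to0$, we have a contradiction. $\Box$\vspace{.1in}

\noindent\textbf{Proof of Theorem \ref{t:suff}(a).} Sufficiency is Lemma~\ref{l:loc}. For necessity, apply Theorem~\ref{t:exact} to the model for $T$. It gives $-\partial_\theta F=\pi(\theta)\partial_tF/m(t)$ with $\pi,m$ positive and continuous. As in Lindley (1958), take $\psi'=\pi$ and $z'=m$. Then $(\partial_\psi+\partial_z)F=0$ on a rectangle, so $F=H(z-\psi)$. Here $H$ is continuous, with values in $(0,1)$, on the open interval of possible differences.

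If the range of $z$ had a finite endpoint $z^*$, then for fixed $\psi$ the point $z^*-\psi$ would lie in that open interval. So $F$ could not tend to 0 or 1 as $z\to z^*$, which it must. The same argument applies to $\psi$, because $c_f$ is proper. Both ranges are therefore $\R$. $\Box$\vspace{.1in}

\noindent\textbf{Proof of Theorem \ref{t:suff}(b).} We show that
\begin{equation}\label{e:sup}
\sup_\theta P_\theta(F_\theta(T)\le\gamma\mid R)\ge\gamma.
\end{equation}
Applying this to $(-T,-\theta)$ at level $1-\gamma$ shows that the infimum is at most $\gamma$, and the theorem follows.

For $x\in I$, let $\theta(x)$ solve $F_\theta(x)=\gamma$. Write $P_x$ and $p_x$ for the probability and the density of $T$ at $\theta(x)$. Under $P_x$ the event in (\ref{e:sup}) is $\{T\le x\}$. Let $\omega=\sup I$. By S4, $\theta(x)$ increases to $\sup\Theta$ as $x\uparrow\omega$, and so
\begin{equation}\label{e:escape}
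P_x(T<t_0)\to0\quad\mbox{as }x\uparrow\omega,\mbox{ for each }t_0\in I.
\end{equation}

\emph{Step 1: moving every mode to the $\gamma$-quantile.} We use the construction of a potential for a monotone assignment (cf.\ Rochet, 1987). For $u<v$, monotone likelihood ratio says that $\Delta_x(u,v)=\log\{p_x(v)/p_x(u)\}$ is nondecreasing in $x$. Let
$$
\Delta(u,v)=\sup\sum_i\Delta_{t_i}(t_i,t_{i+1}),
$$
over finite partitions of $[u,v]$. Each sum lies between $\Delta_u(u,v)$ and $\Delta_v(u,v)$, and does not decrease under refinement. So $\Delta$ is finite and additive over adjacent intervals. Write it as $\log\{g(v)/g(u)\}$ with $g>0$.

The same bounds give $\Delta_x(u,v)\ge\Delta(u,v)$ when $v\le x$, and the reverse when $u\ge x$. Thus $p_x/g$ is nondecreasing to the left of $x$ and nonincreasing to the right. In particular, $g$ is measurable and locally bounded away from zero and infinity. Transforming $T$ by a primitive of $g$ turns its density into $p_x/g$ and preserves (\ref{e:escape}). We may therefore assume that \emph{each $p_x$ is unimodal with mode $x$.}

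\emph{Step 2: choosing $x$.} If $s=0$ almost everywhere near $\omega$, then $P_x(T\le x\mid R)=1$ for large $x$ and we are done. Assume otherwise. Let $S$ be a primitive of $s$, and fix $\kappa>1$. We claim that there are a fixed $t_0$ and points $x$ arbitrarily near $\omega$, each with some $\lambda>0$, such that
\begin{equation}\label{e:slopes}
\begin{aligned}
S(x)-S(u)&\ge\lambda(x-u)&&\mbox{for }t_0\le u\le x,\\
S(v)-S(x)&\le\kappa\lambda(v-x)&&\mbox{for }x\le v<\omega.
\end{aligned}
\end{equation}
Put $S_\lambda(t)=S(t)-\lambda t$. Call $\lambda$ \emph{high} if $S_\lambda$ attains its supremum on $[t,\omega)$ for every $t\in I$. Since $s\le1$, the value 1 is high.

Suppose first that $\lambda=\kappa^{-j}$ is high for every $j\ge0$. Fix any $t_0$, and let $x_j$ maximize $S_\lambda$ on $[t_0,\omega)$. Then (\ref{e:slopes}) holds at $x_j$. A limit point of $(x_j)$ below $\omega$ would maximize $S$, forcing $s=0$ almost everywhere beyond it. So $x_j\to\omega$.

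Otherwise there is a $\lambda>0$ that is not high, while $\kappa\lambda$ is high. Choose $t_0$ so that $S_\lambda$ has no maximum on $[t_0,\omega)$. Then there are points $t_1$ arbitrarily near $\omega$ with $S_\lambda(t_1)=\max_{[t_0,t_1]}S_\lambda$. Let $x$ maximize $S_{\kappa\lambda}$ on $[t_1,\omega)$. This gives the second line of (\ref{e:slopes}), and the first for $u\ge t_1$. For $u<t_1$, add the inequality $S(t_1)-S(u)\ge\lambda(t_1-u)$ to the case $u=t_1$. The claim is proved.

\emph{Step 3: integrating.} By unimodality, the upper level sets of $p_x$ in $[t_0,x]$ and in $[x,\omega)$ are intervals with endpoint $x$. Integrating (\ref{e:slopes}) over the levels gives
$$
P_x(T\le x,\,R)\ge\lambda\{\gamma-P_x(T<t_0)\},\qquad P_x(T>x,\,R)\le\kappa\lambda(1-\gamma).
$$
By (\ref{e:escape}), the supremum in (\ref{e:sup}) is at least $\gamma/\{\gamma+\kappa(1-\gamma)\}$. Let $\kappa\downarrow1$. $\Box$

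\subsection*{A4. Proof of Theorem \ref{t:tail}}

\noindent\textbf{Part (a).} Decreasing $\nu$, we may assume $(n-1)\nu=d$. We use Corollary~\ref{c:anc} with $A=(Y_2-Y_1,\ldots,Y_n-Y_1)$ and $T=Y_i$, where $(i,j)$, $i<j$, is the closest pair of observations. Note that $T-Y_1$ is a function of $A$.

Set $\theta=0$, fix $\eta>0$, and put $e(r)=\exp\{\eta\sqrt{\log(1+r)}\}$. This function is increasing and slowly varying, and $f(x)\lesssim\langle x\rangle^{-d-\nu}e(|x|)$. Hence
$$
G(r):=P(|Y_1|\ge r)\lesssim(1+r)^{-\nu}e(r).
$$
Let $H(x)$ be the probability that $(1,2)$ is the closest pair, given $Y_1=x$. On that event at most one observation has norm below $|Y_2-x|/2$. For $n\ge3$ and $|x|\ge1$, splitting according to whether $|Y_2-x|>|x|/2$ gives
\begin{align*}
H(x)&\le(n-1)G(|x|/4)^{n-2}+(n-2)\int_{|u|\le|x|/2}f(x+u)G(|u|/2)^{n-3}\,du\\
&\lesssim|x|^{-(n-2)\nu}e(|x|)^{n-2},
\end{align*}
where we used $(n-3)\nu<d$. The last bound is trivial for $n=2$. By symmetry, for $r\ge1$,
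$$
P(|T|>r)=\binom n2\int_{|x|>r}f(x)H(x)\,dx\lesssim r^{-d}e(r)^{n-1}.
$$
As $\eta$ is arbitrary, $1+\sup_{1\le u\le r}u^dP(|T|>u)$ is slow, and the corollary applies.\vspace{.1in}

\noindent\textbf{Part (b).} Since $f$ is bounded, positive and continuous, $m(y)=\int p_\theta(y)\,d\theta$ is continuous and S1 holds. By Theorem~\ref{t:exact} we need only find $R$ with $h(R)>0$.

Take radii $r_0\ge1$ and $r_k\ge4r_{k-1}$, and a unit vector $u$. Let $D_k^j$ be the open ball with centre $3jr_ku$ and radius $r_k$, and write $D_k=D_k^1$. The $D_k$ are disjoint and $D_{k-1}\subset D_k^0$. Put
$$
R_k=D_{k-1}\times D_k^1\times\cdots\times D_k^{n-1},\qquad R=\bigcup_{k\ge1}R_k.
$$
Let $\varphi_k=r_k^{-d-\nu}\exp(b\sqrt{\log r_k})$ and $M_k=\varphi_k^{n-1}|R_k|$, where $|\cdot|$ denotes volume.

Points in different factors of $R_k$ are at a distance between $r_k$ and $3nr_k$. So, for $y\in R_k$, any $\theta$ is at distance less than $r_k/2$ from at most one $y_i$, and $p_\theta(y)\lesssim\varphi_k^{n-1}\sum_if(y_i-\theta)$. If $\theta$ lies in the $i$th factor, then $p_\theta(y)\asymp\varphi_k^{n-1}f(y_i-\theta)$. Also $\int_Df(\pm(x-z))\,dz\asymp1$ whenever $x$ lies in a ball $D$ of radius at least one. Integration gives $m(y)\asymp\varphi_k^{n-1}$ on $R_k$, and then
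\begin{align}
C_y(D_k)&\asymp1&&(y\in R_k),\label{e:one}\\
P_\theta(R_k)&\asymp M_k/|D_j|&&(\theta\in D_j,\ j=k-1,k),\label{e:two}\\
\int_{R_k}\frac{p_\theta(y)p_{\theta'}(y)}{m(y)}\,dy&\asymp\frac{M_k}{|D_{k-1}||D_k|}&&(\theta\in D_{k-1},\ \theta'\in D_k).\label{e:three}
\end{align}
The constants here depend neither on $k$ nor on the choice of radii.

We choose the radii so that $M_{k+1}\ge qM_k$ for some $q>1$. If $(n-1)\nu<d$, take $r_k=K^k$ with $K\ge4$, and $q=K^{d-(n-1)\nu}$. If $(n-1)\nu=d$ and $b>0$, take $r_k=\exp\{a^2(k+k_0)^2\}$. Then
$$
M_{k+1}/M_k=\exp\{(n-1)ab-2da^2\},
$$
which exceeds one for small $a>0$. A large $k_0$ ensures $r_k\ge4r_{k-1}$.

Let $0<\mu_R(B)<\infty$ and $\beta_k=|B\cap D_k|/|D_k|$. By (\ref{e:two}), $\sum_kM_k\beta_k<\infty$, so $\beta_k\to0$. Hence
$$
\beta_j\le\sum_{k>j}(\beta_{k-1}-\beta_k)^+\le\sum_{k>j}\beta_{k-1}(1-\beta_k).
$$
Since $\sum_{1\le j<k}M_j\le M_k/(q-1)$, this and (\ref{e:three}) give
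\begin{equation}\label{e:hardy}
\sum_{j\ge1}M_j\beta_j\le\frac1{q-1}\sum_{k\ge1}M_k\beta_{k-1}(1-\beta_k)\lesssim\Lambda_R(B,B^c).
\end{equation}
On $R_k$, (\ref{e:one}) gives
$$
C_y(B)\lesssim C_y(B)C_y(D_k)\le C_y(B)C_y(B^c)+C_y(B\cap D_k).
$$
Multiply by $m(y)$, integrate over $R_k$ and sum over $k$. By (\ref{e:two}) and (\ref{e:hardy}),
$$
\mu_R(B)\lesssim\Lambda_R(B,B^c)+\sum_{k\ge1}M_k\beta_k\lesssim\Lambda_R(B,B^c).
$$
Thus $h(R)>0$.\vspace{.1in}

\noindent\textbf{Part (c).} Use $r_k=K^k$. By (\ref{e:one}) there is a $\gamma>0$, free of $K$, such that for each $y\in R_k$ an initial subinterval of $D_k$ has confidence $\gamma$. Take this as $\CI(y)$, and use the equal-tailed interval off $R$. A compact set meets only finitely many $R_k$, so R4 holds. The conditional coverage is zero unless $\theta\in D_k$ for some $k\ge1$. In that case (\ref{e:two}) bounds it by
$$
P_\theta(R_k)/P_\theta(R_{k+1})\lesssim M_k/M_{k+1}\le K^{(n-1)\nu-1}.
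$$
Take $K$ large. $\Box$

\subsection*{A5. The two-sided interval of Example 5}

The interval covers $\theta$ when the uniform variable $U=F_\theta(T)$ lies in $J=((1-\gamma)/2,(1+\gamma)/2)$. By the symmetry $(t,\theta)\mapsto(1-t,-\theta)$ we may take $\theta\le0$. With $c=1-e^\theta$, the quantile function of $T$ is $q(u)=\log(1-cu)/\log(1-c)$, read as $u$ when $c=0$. Define
$$
X_c(u)=\log\frac{q(u)}{q(1/2)}+\log\frac{1-q(u)}{1-q(1/2)}.
$$
Then
\begin{equation}\label{e:cov}
P_\theta(\theta\in\CI\mid R)-\gamma=\frac{\mathrm{cov}\{e^{\lambda X_c(U)},1_J(U)\}}{Ee^{\lambda X_c(U)}}.
\end{equation}
For each $u$, both terms of $X_c(u)$ extend continuously to $c\in[0,1]$; the second vanishes at $c=1$. The function $q$ is convex, so $q(u)\le u$. Together with $cu\le-\log(1-cu)\le cu/(1-u)$, this gives
\begin{equation}\label{e:dom}
u(1-u)\le e^{X_c(u)}\le4/(1-u).
\end{equation}

We claim that $X_c(u)+X_c(1-u)$ is strictly increasing on $(0,1/2)$. The second term of $X_c$ is concave, so its contribution is nondecreasing. For $c=0$, the first term contributes the derivative $1/u-1/(1-u)>0$. For $c>0$ it contributes $c/\zeta(x)-c/\zeta(x')$, where
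$$
\zeta(x)=-x\log x,\qquad x=1-cu,\qquad x'=1-c+cu.
$$
Here $1/2<x<1$ and $1-x\le x'<x$. The function $\zeta(1-x)-\zeta(x)$ is strictly concave on $[1/2,1]$ and vanishes at both ends, so $\zeta(1-x)>\zeta(x)$. Concavity of $\zeta$ now gives $\zeta(x')>\zeta(x)$, which proves the claim.

It follows that $\mathrm{cov}\{X_c(U),1_J(U)\}>0$ for every $c\in[0,1]$. By (\ref{e:dom}) this covariance is continuous in $c$, so it has a minimum $\delta>0$. Again by (\ref{e:dom}), $e^{\lambda X_c}=1+\lambda X_c+O(\lambda^2)$ in $L^1$, uniformly in $c$. Hence (\ref{e:cov}) is at least $\lambda\delta/2$ for all $\theta$ when $\lambda$ is small. $\Box$

\end{document}
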